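\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Win}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Too Much Gossip: A Sharp Threshold for Decentralised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip algorithm of Newton, Ganesh and Reeve, agents facing a common bandit problem recommend their most played arm at the end of each phase. With polynomially growing phases, the whole network has the asymptotic regret of one optimal learner. We ask whether the agents can talk too often, and show that they can. If phase $j$ has length $(\lambda+o(1))\log\log j$, then on every strongly connected network the algorithm is asymptotically optimal for $\lambda>2/\chi$ and strictly suboptimal for $\lambda<2/\chi$. Here $\chi$ is the Chernoff information between the two best arms. Under uniform gossip and below a second explicit threshold, collaboration brings no gain at all: each agent has exactly the regret constant it would have alone. This includes all constant phase lengths. When the suboptimal arms have equal means the two thresholds coincide, and the regret jumps by a factor equal to the number of agents.
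\end{abstract}

\section{Introduction}

In a Bernoulli bandit problem a learner chooses repeatedly among $K$ arms with unknown means $\mu_1,\dots,\mu_K$. Its regret is the reward lost by not always playing the best arm $\star$. Lai and Robbins \cite{LR} showed that a learner whose regret is sub-polynomial on all instances has expected regret at least $(\mathcal L-o(1))\log T$ after $T$ steps, where
\begin{equation}\label{eq:LR}
\mathcal L:=\sum_{k\ne\star}\frac{\mu_\star-\mu_k}{\KL(\mu_k,\mu_\star)} .
\end{equation}
The KL-UCB algorithm attains this constant \cite{GC,MMS}.

When $N$ agents face the same problem they can hope to share the cost of exploration. In the gossip model of \cite{SGS,CSGS}, time is split into phases, and after each phase every agent receives the id of one arm from a random neighbour. In the Gossip-Insert-Eliminate algorithm of Chawla \emph{et al.}\ \cite{CSGS}, each agent is responsible for a few arms, tries other arms only on recommendation, and recommends the arm it played most in the last phase. Newton, Ganesh and Reeve \cite{NGR} refined this into an algorithm, AOGB, whose regret summed over all agents is $(\mathcal L+o(1))\log T$. Isolated agents would pay $N\mathcal L\log T$.

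Much of the literature asks how \emph{little} communication suffices; see for example \cite{LCZ,CSGS,YWH,BLM}. We ask the opposite question. The analyses in \cite{CSGS,NGR,VSS} all take phase lengths that grow at least polynomially, and \cite{CSGS} enforces this even when the budget allows a message at every step. Is growth only a convenience for the proofs, or can agents harm each other by talking too often?

Two earlier findings are closest to ours. Vial, Shakkottai and Srikant \cite{VSS} showed that one malicious agent can remove the benefit of gossip by recommending bad arms. Boone \cite{Boone} showed that a single agent running an index policy, such as KL-UCB, plays a suboptimal arm in arbitrarily long bursts. We show that with short phases these bursts make honest agents do the work of the malicious one, and we find exactly when this begins. Our contributions are the following.
\begin{itemize}
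\item We prove that AOGB stays asymptotically optimal when phase $j$ has length of order $\log\log j$, provided the constant exceeds an explicit threshold. The previous guarantee \cite{NGR} needs length $j^\theta$ with $\theta>0$.
\item We prove that the threshold is sharp on every strongly connected network.
\item We determine the regret for short phases under uniform gossip, and for gossip at every step on any connected undirected network. Every agent then pays $(\mathcal L+o(1))\log T$.
\end{itemize}

\section{Setting and algorithm}

We use the model of \cite{NGR}. There are $N\ge2$ agents and $K\ge N$ arms with means in $(0,1)$, and the best arm $\star$ is unique. The $s$th pull of arm $k$ by agent $n$ yields $X^n_{k,s}\sim\mathrm{Bernoulli}(\mu_k)$. Phase $j$ consists of the steps $A_{j-1}<t\le A_j$, where $A_0=0$, and has length $L_j:=A_j-A_{j-1}\ge1$. At its end, agent $n$ hears from an agent $Q^n_j\sim P(n,\cdot)$, where $P$ is a stochastic matrix. All the variables $X^n_{k,s}$ and $Q^n_j$ are independent.

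Let $I^n_t$ be the arm played by agent $n$ at time $t$, and let $V^n_k(t)$ count its pulls of $k$ strictly before time $t$. Put $\hat\mu^n_{k,s}:=s^{-1}\sum_{i\le s}X^n_{k,i}$ and $\hat\mu^n_k(t):=\hat\mu^n_{k,V^n_k(t)}$. With $\Delta_k:=\mu_\star-\mu_k$, the expected regret of agent $n$ is
\[
\E[\mathcal R^n_T]=\sum_{k\ne\star}\Delta_k\E[V^n_k(T+1)].
\]
Let $g(t):=\log(1+t\log^2t)$. The index of arm $k$ at agent $n$ is
\[
U^n_k(t):=\max\{x\in[0,1]:V^n_k(t)\KL(\hat\mu^n_k(t),x)\le g(t)\},
\]
and is $1$ if the arm has not been played. Ties may be broken by any rule depending on the past, so this covers the convention of \cite{NGR} that unplayed arms have infinite index.

The arms are partitioned into non-empty \emph{sticky sets} $S^1_\circ,\dots,S^N_\circ$. We say that $n$ \emph{owns} the arms in $S^n_\circ$. A suboptimal arm that $n$ does not own is \emph{foreign} to $n$. In phase $j$ agent $n$ plays from an \emph{active set} $S^n_j$, as in Algorithm \ref{alg}. We analyse the algorithm of \cite{NGR} unchanged and vary only the phase lengths.

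\begin{algorithm}[ht]
\DontPrintSemicolon
$S^n_1\leftarrow S^n_\circ$\;
\For{$j=1,2,\dots$}{
play $I^n_t\in\argmax_{k\in S^n_j}U^n_k(t)$ at each step $t$ of phase $j$\;
recommend $M^n_j$, an arm played most often by $n$ in phase $j$\;
$S^n_{j+1}\leftarrow S^n_\circ\cup\{M^n_j,M^{q}_j\}$, where $q=Q^n_j$\;
}
\caption{AOGB \cite{NGR}, at agent $n$}\label{alg}
\end{algorithm}

We assume throughout that the graph of $P$ is strongly connected, and that for some $C_L\geq 1$
\begin{equation}\label{eq:schedule}
L_i\le C_LL_j\ \text{ whenever } i\le2j,\qquad
\lambda:=\lim_{j\to\infty}\frac{L_j}{\log\log j}\in[0,\infty]\ \text{ exists}.
\end{equation}
Constant phase lengths satisfy this with $\lambda=0$, and the schedules of \cite{NGR} satisfy it with $\lambda=\infty$. The first condition gives $L_{i+r}\le C_L(1+r)^\theta L_i$ with $\theta=\log_2C_L$. In particular, $\log\log t=\log\log j+O(1)$ for $t$ in phase $j$.

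\section{Theoretical analysis and regret bounds}

For $k\ne\star$ let $d_k:=\KL(\mu_k,\mu_\star)$, and let $r_k\in(\mu_k,\mu_\star)$ solve $\KL(r_k,\mu_k)=\KL(r_k,\mu_\star)$. The Chernoff information between arms $k$ and $\star$ has the two standard forms \cite[Section 11.9]{CT}
\begin{equation}\label{eq:chernoff}
\chi_k:=\KL(r_k,\mu_k)=-\log\min_{0\le\vartheta\le1}\left(\mu_k^{1-\vartheta}\mu_\star^{\vartheta}+(1-\mu_k)^{1-\vartheta}(1-\mu_\star)^{\vartheta}\right).
\end{equation}
Its smallest value $\chi_{\min}$ belongs to the second-best arm, and its largest value $\chi_{\max}$ to the worst arm.

\begin{thm}\label{thm:main}
Suppose that all agents run Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] If $\lambda>2/\chi_{\min}$, then for every agent $n$,
\[
\lim_{T\to\infty}\frac{\E[\mathcal R^n_T]}{\log T}=\sum_{k\in S^n_\circ\setminus\{\star\}}\frac{\Delta_k}{d_k}.
\]
These limits sum to $\mathcal L$.
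\item[(b)] If $\lambda<2/\chi_{\min}$, then $\liminf_{T\to\infty}\sum_n\E[\mathcal R^n_T]/\log T>\mathcal L$.
\item[(c)] Suppose that $\lambda<2/\chi_{\max}$ and all entries of $P$ are positive. Alternatively, suppose that $L_j=1$ for all $j$ and that $P(n,q)>0$ implies $P(q,n)>0$. Then for every agent $n$,
\[
\lim_{T\to\infty}\frac{\E[\mathcal R^n_T]}{\log T}=\mathcal L .
\]
\end{enumerate}
\end{thm}

The threshold in (a) and (b) does not depend on the network or on the sticky sets. Since $\chi_{\min}$ can be arbitrarily small, a schedule satisfying \eqref{eq:schedule} makes AOGB optimal on all instances if and only if $\lambda=\infty$. If the suboptimal arms share one mean and $P(n,q)=1/N$ for all $n,q$, then the total regret constant is $\mathcal L$ above the threshold and $N\mathcal L$ below it.

We first sketch the argument. Once everyone recommends $\star$, an agent can recommend another arm only by exploring for half a phase. Above the threshold this happens finitely often. Below it, we show that it keeps happening, and for the sharp constant we must arrange that a long burst falls inside one phase. A recipient who has rarely played the recommended arm sees a large index and makes order $\log T$ foreign pulls. This gives (b). Part (c) is harder, because agents displace each other's recommendations, lose the best arm, and overplay other arms while it is missing. We do not follow these cascades. We show that an arm played often by one agent becomes available to its neighbours, and that this keeps their pull counts together.

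We now give the proof. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

Let $\phi(p,v):=\max\{x\in[0,1]:v\KL(p,x)\le1\}$, with $\phi(p,0)=1$ and $\phi(p,\infty)=p$. This function is continuous on the compact set $[0,1]\times[0,\infty]$ and is strictly decreasing in $v$ for $p<1$. We have $U^n_k(t)=\phi(\hat\mu^n_k(t),V^n_k(t)/g(t))$ and $\phi(\mu_k,1/d_k)=\mu_\star$. The first lemma describes how an index responds to rewards.

\begin{lemma}\label{lem:index}
Fix $g>0$. For real $s_1,s_0>0$ put $s=s_1+s_0$, $p=s_1/s$ and $x=\phi(p,s/g)$. The derivative of $x$ as $(s_1,s_0)$ moves in the direction $(\rho,1-\rho)$ is
\begin{equation}\label{eq:deriv}
\frac{x(1-x)}{s}\cdot\frac1{x-p}\int_p^x\frac{\rho-y}{y(1-y)}\,dy .
\end{equation}
For $t\ge3$, a pull at time $t$ lowers the index of the arm by at most $1/g(t)$. The index of an arm that is not pulled rises by an amount between $0$ and $C/(t\log t)$.
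\end{lemma}

\begin{proof}
The partial derivatives of $s\KL(p,x)$ in $s_1$, $s_0$ and $x$ are $\log\frac px$, $\log\frac{1-p}{1-x}$ and $\frac{s(x-p)}{x(1-x)}$. Differentiating $s\KL(p,x)=g$ gives \eqref{eq:deriv}. It is positive for $\rho=1$. For $\rho=0$, put $w=(1-p)/(1-x)>1$. Since $g/s=\KL(p,x)\le\log w$, the absolute value of \eqref{eq:deriv} is
\[
\frac{x\log w}{s(w-1)}\le\frac{\log^2w}{g(w-1)}\le\frac1g .
\]
The resulting bounds extend to $s_1s_0=0$ by continuity. Finally, replacing $g$ by $g'>g$ cannot lower the index, and by convexity of $\KL(p,\cdot)$ it raises the index by at most $1-g/g'$.
\end{proof}

The \emph{level} of agent $n$ is the largest index in its active set, $x^n(t):=U^n_{I^n_t}(t)$. Although arms are discarded after every phase, the level cannot fall quickly.

\begin{lemma}\label{lem:level}
If $t'\ge3$ is the first step of a phase and $t\ge t'$, then $x^n(t)\ge x^n(t')-(t-t')/g(t')$.
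\end{lemma}

\begin{proof}
Within the phase the active set is fixed, so the bound follows from Lemma \ref{lem:index}. Let $t''$ be the last time in the phase at which its most played arm is pulled. That arm is active at the start of the next phase, with index at least $x^n(t'')-1/g(t')$. So the bound holds there too, and we continue by induction on the phases.
\end{proof}

A pull is \emph{informed} if $\star$ is in the agent's active set at the time, and \emph{blind} otherwise. Phase $j$ is \emph{calm} if $S^n_j=S^n_\circ\cup\{\star\}$ for all $n$. It is \emph{faulty} if some agent $n$ has $\star\in S^n_j$ and $M^n_j\ne\star$. A calm phase that is not faulty is followed by a calm phase. A step is \emph{bad} if its phase is not calm or some agent plays a suboptimal arm. Let $D(T)$ be the number of bad steps up to time $T$.

\begin{lemma}\label{lem:UI}
The family $\{D(T)/\log T\}_{T\ge3}$ is uniformly integrable. In particular, $\E[D(T)]\le C\log T$.
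\end{lemma}

\begin{proof}
Write $\underline d(p,x):=\KL(p,x)\ind\{p\le x\}$ and let $\eta=\min_{k\neq\star}\Delta_k/3$. Let $\kappa^n$ be the least $t$ with $s\,\underline d(\hat\mu^n_{\star,s},\mu_\star-\eta)\le g(t)$ for all $s\geq1$. By \cite[Lemma 10.7]{LS} and monotone convergence, $\E[\kappa^n]<\infty$. For $t\ge\kappa^n$ we have $U^n_\star(t)\ge\mu_\star-\eta$. Hence an informed pull of $k\ne\star$ at a time $t\in[\kappa^n,T]$, with $s=V^n_k(t)$, requires either $s\le g(T)/\KL(\mu_k+\eta,\mu_\star-\eta)$ or $\hat\mu^n_{k,s}>\mu_k+\eta$. By Hoeffding's inequality, the number of $s$ of the second kind is integrable. So the number $W(T)$ of informed suboptimal pulls by all agents up to time $T$ is at most $C\log T+\Xi$, for one integrable variable $\Xi$.

In a faulty phase, some agent spends at least half of the steps on informed suboptimal pulls. Thus the set $F$ of faulty phases ending by time $T$ satisfies $\sum_{i\in F}L_i\le2W(T)$.

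As in \cite{CSGS,NGR}, we compare with the spread of a rumour. Give the rumour to the owner of $\star$, and let it pass from $Q^n_j$ to $n$ in the rounds $j=i+1,i+2,\dots$. Let $\sigma_i$ be the number of rounds until all agents have it. By strong connectivity $\sigma_i$ has a geometric tail. Its law does not depend on $i$, and it is independent of whether phase $i$ is faulty.

Let $j$ be a phase that is not calm, and let $i$ be the last faulty phase before $j$, with $i=0$ if there is none. In the phases strictly between $i$ and $j$, every agent holding $\star$ keeps it and recommends it. Hence $j\le i+\sigma_i+1$. With $\xi_i:=C_L(2+\sigma_i)^{1+\theta}$, we obtain for every $z>0$
\[
D(T)\le W(T)+L_1\xi_0+\sum_{i\in F}L_i\xi_i\le(1+2z)W(T)+L_1\xi_0+\sum_{i\in F}L_i\xi_i\ind\{\xi_i>z\}.
\]
Divided by $\log T$, the first two terms on the right are uniformly integrable. The last term has mean at most $C\log T\cdot\E[\xi_0\ind\{\xi_0>z\}]$, and this expectation tends to $0$ as $z\to\infty$.
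\end{proof}

We measure the evidence against an arm $k\neq\star$ by $Z^n_{k,s}:=s\,\underline d(\hat\mu^n_{k,s},\mu_\star)$, with $Z^n_{k,0}=0$, and we write $Z^n_k(t):=Z^n_{k,V^n_k(t)}$. Put
\[
\Lambda_p(X):=X\log\frac p{\mu_\star}+(1-X)\log\frac{1-p}{1-\mu_\star},\qquad B:=1+\log\frac1{1-\mu_\star}.
\]
Dropping $n$ and $k$ from the notation, we have $Z_s=\sup_{0<p\le\mu_\star}\sum_{i\le s}\Lambda_p(X_i)$. Therefore
\begin{equation}\label{eq:Z}
Z_{s+1}-Z_s\le B-1,\qquad\text{and}\qquad Z_{s+r}-Z_s\ge\sum_{i=1}^r\Lambda_{\hat\mu_s}(X_{s+i})\quad\text{if }0<\hat\mu_s<\mu_\star .
\end{equation}

\begin{lemma}\label{lem:regular}
There is a deterministic $\omega(t)\to0$ such that almost surely, for all large $t$, all $n$ and all $k\ne\star$:
\begin{enumerate}
\item[(R1)] $D(t)\le\log^3t$.
\item[(R2)] $\hat\mu^n_\star(t)$ and $U^n_\star(t)$ are within $t^{-1/3}$ of $\mu_\star$.
\item[(R3)] $|U^n_k(t)-\phi(\mu_k,V^n_k(t)/g(t))|\le\omega(t)$. If $V^n_k(t)\ge\sqrt{\log t}$, then also $|\hat\mu^n_k(t)-\mu_k|\le\omega(t)$.
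\end{enumerate}
Whenever (R1)--(R3) hold throughout $[t/2,t]$, the following hold with deterministic error terms.
\begin{enumerate}
\item[(R4)] If $n$ makes an informed pull of $k$ at time $t$, then $Z^n_k(t)\le g(t)+o(1)$ and $V^n_k(t)\le(1+o(1))g(t)/d_k$. If $n$ pulls $\star$ at time $t$ while $k$ is active, then $Z^n_k(t)\ge g(t)-o(1)$ and $V^n_k(t)\ge(1-o(1))g(t)/d_k$.
\item[(R5)] If $n$ owns $k$, then $V^n_k(t)\ge(1-o(1))g(t)/d_k$ and $U^n_k(t)\le\mu_\star+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality gives $\Prob(D(2^i)>i^{5/2})\le Ci^{-3/2}$, so (R1) follows from the Borel--Cantelli lemma. Then $V^n_\star(t)\sim t$, and (R2) follows from the law of the iterated logarithm and Pinsker's inequality. The same law gives the second part of (R3). The first part follows by uniform continuity of $\phi$, noting that both quantities tend to $1$ when $V^n_k(t)<\sqrt{\log t}$.

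In the two cases of (R4) we have $U^n_k(t)\ge\mu_\star-t^{-1/3}$ and $U^n_k(t)\le\mu_\star+t^{-1/3}$ respectively. The bounds on $V^n_k$ follow from (R3). The bounds on $Z^n_k$ follow because $V^n_k(t)\le\log^3t$ and $\underline d(p,\cdot)$ is Lipschitz near $\mu_\star$, uniformly in $p$. For (R5), note that $n$ pulls $\star$ at some time in $[t/2,t]$ by (R1). Use the lower bound on $V^n_k$ at that time, and then (R3).
\end{proof}

The next lemma limits the length of bursts, and is all that we need for part (a). Its proof is in the spirit of the Erd\H os--R\'enyi law of large numbers \cite{ER}, applied to the roughly $\log t$ samples of each arm.

\begin{lemma}\label{lem:burst}
Let $Y^n(t)$ be the number of informed pulls that $n$ makes of its own suboptimal arms during $[t,2t]$. Almost surely, $\limsup_{t\to\infty}Y^n(t)/\log\log t\le1/\chi_{\min}$.
\end{lemma}

\begin{proof}
Fix $0<\chi''<\chi'<\chi_{\min}$. By \eqref{eq:chernoff} there are $\vartheta_k\in[0,1]$ and a small $\eta>0$ such that $\E[e^{-\vartheta_k\Lambda_p(X^n_{k,1})}]\le e^{-\chi'}$ whenever $|p-\mu_k|\le\eta$. For an integer $h\geq1$, let $\tau=\tau_k(h)$ be the least $s$ with $Z^n_{k,s}\ge h$, and set
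\[
G_k(h):=\#\{s\ge\tau:Z^n_{k,s}\le h+3\}\cdot\ind\{|\hat\mu^n_{k,\tau}-\mu_k|\le\eta\}.
\]
If $G_k(h)>i$, then $Z^n_{k,\tau+r}-Z^n_{k,\tau}\le3$ for some $r\ge i$. By \eqref{eq:Z} and the Chernoff bound, $\Prob(G_k(h)>i)\le\sum_{r\ge i}e^{3-\chi'r}$. So $\E[e^{\chi''G_k(h)}]\le C$ for all $h$. These variables are independent over $k$, and hence $\Prob(\sum_kG_k(h)\ge z\log h)\le Ch^{-\chi''z}$. By the Borel--Cantelli lemma, $\limsup_h\sum_kG_k(h)/\log h\le1/\chi''$ almost surely. Almost surely, the indicators also equal $1$ for all large $h$.

Take $t$ large and $h=\lfloor g(t)\rfloor-1$. Agent $n$ pulls $\star$ at some time in $[t/2,t]$, so (R4) gives $V^n_k(t)\ge\tau_k(h)$ for each suboptimal arm $k$ that it owns. By (R4) again, an informed pull of $k$ during $[t,2t]$ requires $Z^n_k\le h+3$. Thus $Y^n(t)\le\sum_kG_k(h)$. Now let $\chi''\to\chi_{\min}$.
\end{proof}

We turn to short phases. Until the proof of Theorem \ref{thm:main}, assume that $\lambda<\infty$. Fix $\epsilon\in(0,1)$, let $T\to\infty$, and write
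\[
u:=\log T,\qquad\Win:=[T^\epsilon,T].
\]
All phases meeting $[T^\epsilon,T^2]$ have length $(\lambda+o(1))\log u$. Let $\ell$ be the largest of these lengths. On the same range, $\epsilon u\le g\le3u$.

The history at time $t$ includes the arms chosen at time $t$ but not their rewards. The process is \emph{regular at $t$} if (R1)--(R3) hold throughout $[T^\epsilon/2,t]$, which is determined by that history. With high probability, meaning probability tending to $1$, the process is regular at all $t\geq T^\epsilon$.

For an interval $J\subseteq\Win$, we say that $q$ \emph{promotes} $k$ in $J$ if $M^q_j=k$ for at least $\log^4u$ phases $j$ contained in $J$. We say that $k$ \emph{reaches} $n$ in $J$ if $k\in S^n_j$ for some phase $j$ starting in $J$. To treat all intervals at once we use the following union bound.
\begin{enumerate}
\item[(T)] Suppose that successive trials each fail with conditional probability at most $1-p$. Then with probability at least $1-u^4e^{-\log^2u}$, none of the first $u^4$ failures is followed by $\lceil p^{-1}\log^2u\rceil$ further failures in a row.
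\end{enumerate}

\begin{lemma}\label{lem:hear}
Let $P(n,q)>0$. With high probability, for every arm $k$ and interval $J\subseteq\Win$, if $q$ promotes $k$ in $J$ then $k$ reaches $n$ in $J$.
\end{lemma}

\begin{proof}
Each phase $j$ in $\Win$ with $M^q_j=k$ is a trial, which fails if $k\notin S^n_{j+1}$. If $k\ne\star$, each trial contains a bad step. If $k=\star$, each failure is followed by a phase that is not calm. By (R1) there are fewer than $u^4$ failures, so (T) applies with $p=P(n,q)$.
\end{proof}

For the next four results, fix an arm $k\ne\star$ with $\lambda\chi_k<2$, and let $o$ be its owner. We choose parameters as follows.
\begin{itemize}
\item If $\lambda>0$, take $\rho\in(r_k,1)$, $\beta\in(\frac12,\frac23)$ and $\delta>0$ with $\beta\lambda\KL(\rho,\mu_k)<1-3\delta$, and let $m=\lceil\beta\ell\rceil$.
\item If $\lambda=0$, take $\rho=1$, $\delta=\frac14$ and $m=(K+2)\ell$.
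\end{itemize}
A string of rewards is \emph{lucky} if each of its non-empty prefixes has mean at least $\rho$. Boone \cite{Boone} produces bursts from strings of ones, and relates their length for UCB to a random walk. Lucky strings play that role here.

\begin{lemma}\label{lem:lucky}
For large $T$, a string of $m$ fresh rewards of arm $k$ is lucky with probability at least $u^{-1+3\delta}$. If the process is regular at $t\in[T^\epsilon,T^2]$, then adding a non-empty lucky string of length at most $m$ to the owner's samples raises $U^o_k(t)$ by at least $u^{-4}$.
\end{lemma}

\begin{proof}
Every string with mean at least $\rho$ has a lucky cyclic rotation: start just after a minimum of the partial sums of $X_i-\rho$. (This is the classical cycle lemma.) The probability is therefore at least $m^{-1}\Prob(\mathrm{Bin}(m,\mu_k)\ge\rho m)$. This is $u^{-\beta\lambda\KL(\rho,\mu_k)+o(1)}$ if $\lambda>0$, and $u^{-o(1)}$ if $\lambda=0$.

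For the second claim, let the string have mean $\rho'\ge\rho$, and integrate \eqref{eq:deriv} along the straight segment in the direction $(\rho',1-\rho')$. By (R1), (R3) and (R5), and since $m=o(u)$, along this segment we have $s\le Cu^3$, $p=\mu_k+o(1)$ and $p<x\le\mu_\star+o(1)$. The integrand in \eqref{eq:deriv} decreases in $y$ and increases in $\rho'$. So its average over $[p,x]$ is at least
\[
\frac1{\Delta_k}\int_{\mu_k}^{\mu_\star}\frac{\rho-y}{y(1-y)}\,dy-o(1)=\frac{\KL(\rho,\mu_k)-\KL(\rho,\mu_\star)}{\Delta_k}-o(1).
\]
This is bounded away from zero because $\rho>r_k$. Hence the index rises by at least $cu^{-3}$.
\end{proof}

The indices of unplayed arms rise by only $O(T^{-\epsilon})$ per step. So once $o$ starts on a lucky string, it keeps playing $k$ until the string ends or a new arm becomes active.

A burst of length $m$ gives a recommendation only if it is well placed. To place it we start from a suitable time. Call $t\in\Win$ \emph{ready} if the process is regular at $t$ and the following holds.
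\begin{itemize}
\item For $\lambda>0$: $t$ is the first step of a phase, it is not bad, and $Z^o_k(t)\le g(t)+B$.
\item For $\lambda=0$: $o$ makes an informed pull of $k$ at time $t$.
\end{itemize}

\begin{lemma}\label{lem:ready}
Let $R=e^{2B+3}$ and let $T$ be large. Given the history at a ready time $t$, with probability at least $u^{-1+\delta}$ either regularity fails by time $Rt$, or $M^o_j=k$ for some phase $j$ contained in $[t,Rt]$.
\end{lemma}

\begin{proof}
We exhibit an event of the required probability, and we assume regularity when deducing its consequences.

Suppose first that $\lambda=0$, and that the $m$ rewards of $k$ at $o$ from time $t$ onwards are all ones. Each of these pulls raises $U^o_k$ by at least $u^{-4}$. Call another arm \emph{blocked} once it has been active at $o$ during one of these pulls. Its index was then at most that of $k$. So during $[t,t+u^4]$ a blocked arm is not played until all $m$ pulls have been made. The arm $\star$ is blocked from the start, so by (R1) the $m$ pulls are complete by time $t+u^4$. They meet at least $K+2$ phases. Discard the first and the last of these. An arm other than $k$ can be played in at most one of the remaining phases, because it is blocked afterwards. So one of them consists entirely of pulls of $k$.

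Now suppose that $\lambda>0$. We proceed in three steps.

\emph{Step 1: silencing the other arms.} By \eqref{eq:Z}, (R3) and (R5), there is $c_0>0$ such that a zero reward from a suboptimal arm raises its owner's value of $Z$ by at least $c_0$. Put $m_0=\lceil(1+\log R)/c_0\rceil$. Let $E$ be the event that:
\begin{itemize}
\item for each arm $a\notin\{k,\star\}$, the next $m_0$ rewards of $a$ at its owner are zeros;
\item the next reward of $k$ at $o$ is a zero, and it is followed by a lucky string of length $m$.
\end{itemize}
The conditional probability of $E$ is at least $cu^{-1+3\delta}$. Condition on all rewards of all suboptimal arms, and assume $E$. Future rewards of $\star$ are unaffected by this conditioning.

Let $t_1<t_2$ be the times of the next two pulls of $k$ by $o$. All agents play $\star$ at time $t$, so by (R4) each suboptimal arm has $Z\ge g(t)-o(1)$ at its owner. After $m_0$ zeros it has $Z\ge g(Rt)+\frac12$, which rules out further informed pulls up to time $Rt$. Since phase lengths tend to infinity, induction on the phases shows that until time $\min(t_2,Rt)$ all phases are calm and at most $Km_0$ suboptimal pulls occur. Until $t_2$ we also have $Z^o_k\le g(t)+2B$, so by (R4) $o$ cannot play $\star$ between times $e^{2B+1}t$ and $t_2$. Hence $t_2\le Rt/2$.

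\emph{Step 2: waiting for the indices to approach.} Let $\Gamma(t'):=U^o_\star(t')-U^o_k(t')$. Agent $o$ played $\star$ at some time in $[t,t_1)$ within $O(1)$ steps of $t_1$. So (R4) and the zero reward give $Z^o_k(t_1+1)\ge g(t_1+1)+c_0/2$. By (R1), (R2) and the Lipschitz property of $\underline d$, it follows that $\Gamma(t_1+1)\ge u^{-4}$.

For $t_1<t'<t_2$, Lemma \ref{lem:index}, (R2) and $V^o_\star(t')\sim t'$ give
\begin{equation}\label{eq:gap}
t'\big(\Gamma(t'+1)-\Gamma(t')\big)=
\begin{cases}
X-\mu_\star+o(1)&\text{if $o$ plays $\star$ and receives $X$,}\\
o(1)&\text{otherwise.}
\end{cases}
\end{equation}
Let $\sigma$ be the first time after $t_1$ that starts a phase and satisfies $\sigma\Gamma(\sigma)\le3\ell$. This is a stopping time. We have $\Gamma(t_1+1)\gg\ell/t$ and $\Gamma(t_2)\le0$, so \eqref{eq:gap} shows that $\sigma<t_2$ and $\ell\le\sigma\Gamma(\sigma)\le3\ell$.

\emph{Step 3: timing the burst.} Fix a large integer $H$, and put
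\[
v:=\frac{\sigma\Gamma(\sigma)}{(H+\frac14)\ell}\in\Big[\frac1{H+1},\frac3H\Big].
\]
Let $X_1,X_2,\dots$ be the rewards of $\star$ at $o$ from time $\sigma$ onwards. Let $E'$ be the event that
\[
\Big|\sum_{i\le r}(X_i-\mu_\star+v)\Big|\le\ell^{2/3}\quad\text{for all }r\le(H+1)\ell .
\]
If the $X_i$ had mean $\mu_\star-v$, then $E'$ would have probability $1-o(1)$ by Kolmogorov's inequality. By a change of measure, its true conditional probability is at least
\[
\exp\big(-(H+1)\ell\KL(\mu_\star-v,\mu_\star)-o(\ell)\big).
\]
Since $\KL(\mu_\star-v,\mu_\star)\le v^2/(\mu_\star(1-\mu_\star))$, we can choose $H$ so that this is at least $u^{-\delta}$.

On $E'$, equation \eqref{eq:gap} gives $\sigma\Gamma(\sigma+r)=v\,((H+\frac14)\ell-r)+o(\ell)$ for $0\le r\le\min((H+1)\ell,t_2-\sigma)$. Agent $o$ cannot play $k$ while $\Gamma>0$ and cannot play $\star$ while $\Gamma<0$, and it plays other arms $O(1)$ times. Hence $t_2=\sigma+(H+\frac14+o(1))\ell$. All phases have length $(1+o(1))\ell$, so $t_2$ lies about a quarter of the way through a phase. The lucky string starts at $t_2$. As $\frac12<\beta<\frac23$, it fits inside that phase and fills more than half of it. The total probability is at least $cu^{-1+2\delta}\ge u^{-1+\delta}$.
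\end{proof}

An owner that often loses the best arm may make most of its pulls of $k$ blind. The next lemma deals with these.

\begin{lemma}\label{lem:blind}
Suppose that $P(o,o)>0$, fix $C_0$, and let $T$ be large. Let $t\in\Win$ be a time in phase $j$ at which the process is regular, $D(t)\le C_0u$, and $o$ makes a blind pull of $k$. Given the history at $t$, with probability at least $u^{-1+\delta}$ either regularity fails by time $A_{j+1}$, or $M^o_{j+1}=k$.
\end{lemma}

\begin{proof}
With probability $P(o,o)$ we have $Q^o_j=o$, and then $S^o_{j+1}\subseteq S^o_j$. Assume this. If $\lambda=0$, a lucky string starting at time $t$ fills phase $j+1$, and we are done.

Let $\lambda>0$, and consider $a\in S^o_j\setminus\{k\}$. This arm is suboptimal, and $U^o_a(t)\le U^o_k(t)\le\mu_\star+o(1)$. By (R3) and $D(t)\le C_0u$,
\[
cu\le V^o_a\le Cu,\qquad\hat\mu^o_a=\mu_a+o(1),\qquad\mu_a+c\le U^o_a\le\mu_\star+o(1).
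\]
These estimates survive the addition of $2\ell$ samples. Put $i_0=\lceil\sqrt\ell\rceil$. By \eqref{eq:deriv} there is $\eta>0$ such that any $i_0$ consecutive rewards of $a$ with mean at most $\mu_a+\eta$ lower its index by at least $ci_0/u$. By Hoeffding's inequality, with probability $1-o(1)$ every run of $i_0$ among the next $2\ell$ rewards of every such arm $a$ has this property. Condition on the rewards of these arms, and assume that it holds.

When $k$ is pulled it has the largest active index, and the pull lowers this by at most $1/(\epsilon u)=o(i_0/u)$. So during phases $j$ and $j+1$, each other arm is pulled at most $i_0$ times before $k$ is pulled again. In particular, $k$ is pulled within the first $Ki_0=o(\ell)$ steps of phase $j+1$. With probability at least $u^{-1+3\delta}$, the first such pull starts a lucky string of length $m$, which fills more than half of the phase.
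\end{proof}

Together, these lemmas show that an owner cannot explore $k$ for long without recommending it.

\begin{prop}\label{prop:owner}
Fix $\gamma,C_0>0$. With high probability, the following holds for every interval $J\subseteq\Win$ in which $o$ pulls $k$ at least $\gamma u$ times.
\begin{enumerate}
\item[(i)] If at most $u/\log^2u$ of these pulls are blind, then $o$ promotes $k$ in $J$.
\item[(ii)] If $P(o,o)>0$ and $D(T)\le C_0u$, then $o$ promotes $k$ in $J$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Define trials without reference to $J$. Each starts at the first ready time $t$ after the previous trial, lasts until $Rt$, and succeeds if the event in Lemma \ref{lem:ready} occurs. There are $O(u)$ trials. We work on the event that regularity never fails, that the conclusion of (T) holds with $p=u^{-1+\delta}$, and that $Y^o(t)\le C\log u$ on $[T^\epsilon/2,T]$. By Lemmas \ref{lem:regular} and \ref{lem:burst}, it has high probability.

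Suppose that $o$ makes an informed pull of $k$ at a time $t$ with $[t,2t]\subseteq\Win$, and no blind pull of $k$ in $[t,2t]$. Then $[t,2t]$ contains a ready time. For $\lambda=0$ this is $t$ itself. For $\lambda>0$, (R4) and \eqref{eq:Z} give $Z^o_k\le g+B$ throughout $[t,2t]$, and by (R1) some phase starts there with a step that is not bad.

The informed pulls of $k$ in $J$ meet at least $cu/\log u$ of the intervals $[2^i,2^{i+1})$. For all but $O(u/\log^2u)$ of these $i$, the interval $[2^i,2^{i+2})$ lies in $J$ and has no blind pull of $k$, so it contains a ready time. Each ready time lies in a trial, and each trial meets $O(1)$ of these intervals. Thus $J$ contains at least $cu/\log u$ complete trials. By (T), at least $u^{\delta/2}$ of them succeed.

(ii) By (i) we may assume that more than $u/\log^2u$ of the pulls are blind. Now use successive trials given by Lemma \ref{lem:blind}. Each lasts at most $2\ell$ steps, and there are $O(u)$ of them. The interval $J$ contains at least $u/\log^4u$ complete trials, and again at least $u^{\delta/2}$ succeed.
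\end{proof}

Under the hypotheses of part (c), the same conclusion extends to every agent and every arm.

\begin{prop}\label{prop:reach}
Assume either hypothesis of Theorem \ref{thm:main}(c). Fix $\gamma,C_0>0$ and let $P(n,q)>0$. With high probability, if $D(T)\le C_0u$, then every arm that $q$ pulls at least $\gamma u$ times in an interval $J\subseteq\Win$ reaches $n$ in $J$.
\end{prop}

\begin{proof}
If $L_j=1$ for all $j$, then every pull is a recommendation and Lemma \ref{lem:hear} applies. Otherwise all entries of $P$ are positive, and by Lemma \ref{lem:hear} it suffices that some agent promotes the arm in $J$. Call the arm $k$.

If $q$ does not own $k$, then $k$ is active at $q$ in at least $\gamma u/\ell$ phases meeting $J$. Each of these follows a phase in which some agent recommended $k$, so one of the $N$ agents promotes $k$ in $J$. If $q$ owns $k$ and $k\ne\star$, we apply Proposition \ref{prop:owner}(ii).

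It remains to treat the case where $q$ owns $k=\star$. Suppose that $\star$ does not reach $n$ in $J$. Then $|J|\le u^4$ by (R1), so $g$ varies by $o(1)$ on $J$. All pulls of $q$ are informed. If a suboptimal arm is active when $q$ pulls $\star$ at some time in $J$, then the two bounds on $V$ in (R4) show that $q$ pulls this arm only $o(u)$ more times in $J$. So the phases in $J$ in which $q$ pulls $\star$ contain $o(u)$ suboptimal pulls by $q$ in total. It follows that only $o(u)$ of its pulls of $\star$ in $J$ lie in phases with $M^q_j\ne\star$. Hence $q$ promotes $\star$ in $J$, which contradicts Lemma \ref{lem:hear}.
\end{proof}

We can now compare two agents. Suppose that each has access to the arm the other plays. If $q$ plays an arm on which it is already ahead of $n$, then $n$ must be playing an arm on which it is behind $q$. So the total lead of $q$ cannot grow. This is an instance of the familiar link between order preservation and $L^1$ contraction \cite{CrT}. The next proof makes it robust to errors.

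\begin{prop}\label{prop:compare}
Assume either hypothesis of Theorem \ref{thm:main}(c), and let $P(n,q)>0$. For every $k\ne\star$, $(V^q_k(T+1)-V^n_k(T+1))/\log T\to0$ in probability.
\end{prop}

\begin{proof}
Note that $P(q,n)>0$ as well. Fix $C_0$, $\epsilon$ and an integer $H$. We work on the event that regularity never fails, $D(T)\le C_0u$ and $D(T^\epsilon)\le C_0\epsilon u$. By Lemma \ref{lem:UI}, its probability is at least $1-C/C_0-o(1)$, with $C$ independent of these parameters.

For $k\ne\star$ put $y_k(t):=V^q_k(t)-V^n_k(t)$. On $\Win$ the ratios $V^n_k/g$ and $V^q_k/g$ lie in $[0,C_0/\epsilon]$, where $\phi(\mu_k,\cdot)$ is continuous and strictly decreasing. Using (R2) and (R3), we can therefore choose in turn positive constants $\epsilon_1=1/H,\eta_1,\epsilon_2,\dots,\eta_H,\epsilon_{H+1}$, with $\epsilon_i$ decreasing, as follows. With $h_i:=\lceil\epsilon_iu\rceil$, for large $T$, all $t\in\Win$ and all arms $k$,
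\begin{align}
k\ne\star\text{ and }y_k(t)\ge h_i&\implies U^n_k(t)-U^q_k(t)\ge3\eta_i,\label{eq:imp1}\\
U^n_k(t)-U^q_k(t)\ge\eta_i&\implies k\ne\star\text{ and }y_k(t)>h_{i+1}.\label{eq:imp2}
\end{align}
Let $\eta=\min_i\eta_i$. For $t\in\Win$, write $a=I^n_t$ and $b=I^q_t$, and call $t$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
U^n_a(t)\ge U^n_b(t)-\eta\qquad\text{and}\qquad U^q_b(t)\ge U^q_a(t)-\eta .
\end{equation}

\emph{Step 1: few times are unbalanced.} Let $\gamma>0$ be small. In this step the constants $C$ do not depend on $\gamma$. Split $\Win$ into at most $C/\gamma$ intervals, called blocks, such that each block has at most $\gamma u$ bad steps and $g$ varies on it by at most $\gamma u$. By (R2) and (R3), if $\gamma$ is small then every index varies by at most $\eta/2$ on each block.

Let $t'\le t$ lie in one block, with $t'$ the first step of a phase. We claim that
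\begin{equation}\label{eq:block}
x^n(t)\ge x^n(t')-\eta/2
\end{equation}
if $\gamma$ is small. Put $w=\lceil\gamma u\rceil+\ell+1$. If $t-t'\le w$, this follows from Lemma \ref{lem:level}. Otherwise $n$ plays $\star$ at some time in $[t',t'+w]$, and some calm phase starts in $[t-w,t]$. Then Lemma \ref{lem:level} and (R2) give
\[
x^n(t')\le\mu_\star+\frac w{\epsilon u}+o(1),\qquad x^n(t)\ge\mu_\star-\frac w{\epsilon u}-o(1),
\]
and \eqref{eq:block} follows again.

In each block, discard the times of the first $\lceil\gamma^2u\rceil$ pulls of each arm by each of $q$ and $n$. At most $C\gamma u$ times are discarded. Apply Proposition \ref{prop:reach} with $\gamma^2$ in place of $\gamma$. Outside an event of probability $o(1)$, for every remaining time $t$ the arm $b=I^q_t$ is active at $n$ at the first step $t'\le t$ of some phase, with $t'$ in the same block. Then
\[
U^n_a(t)=x^n(t)\ge x^n(t')-\eta/2\ge U^n_b(t')-\eta/2\ge U^n_b(t)-\eta .
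\]
The other half of \eqref{eq:balanced} is symmetric. Taking $\gamma$ small, at most $u/H$ times are unbalanced.

\emph{Step 2: the lead rarely grows.} For $1\le i\le H$, let $\mathcal T_i$ be the set of times $t\in\Win$ at which $n$ plays a suboptimal arm $a$ with $h_{i+1}<y_a(t)\le h_i$. These sets are disjoint and consist of bad steps, so $|\mathcal T_i|\le C_0u/H$ for some $i$. For this $i$ put
\[
\Phi(t):=\sum_{k\ne\star}(y_k(t)-h_i)^+ .
\]
At the start of $\Win$ we have $\Phi\le C_0\epsilon u$. In one step $\Phi$ grows by at most $1$, and it can grow only if $b\notin\{a,\star\}$ and $y_b(t)\ge h_i$. If such a time $t$ is balanced, then \eqref{eq:balanced} and \eqref{eq:imp1} give
\[
U^n_a(t)-U^q_a(t)\ge U^n_b(t)-U^q_b(t)-2\eta\ge\eta_i .
\]
By \eqref{eq:imp2}, $a\ne\star$ and $y_a(t)>h_{i+1}$. So either $t\in\mathcal T_i$, or $y_a(t)>h_i$ and the pull of $a$ by $n$ cancels the increase. Therefore
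\[
y_k(T+1)\le h_1+\Phi(T+1)\le1+\Big(C_0\epsilon+\frac{C_0+2}H\Big)u .
\]
Take $C_0$ large, then $\epsilon$ small and $H$ large. Exchanging $n$ and $q$ completes the proof.
\end{proof}

All three parts of the main result now follow.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\ne\star$ we have $V^n_k(T+1)\le D(T)$. By Lemma \ref{lem:UI}, any limit in probability of $V^n_k(T+1)/\log T$ is therefore also a limit in mean.

(a) Suppose that a late phase $j$ is both calm and faulty, and let $t$ be its first step. Then some agent $n$ makes at least $L_j/2$ informed pulls of its own suboptimal arms in this phase. By (R1) we have $L_j\le2\log^3A_j$, so the phase lies in $[t,2t]$ and $Y^n(t)\ge L_j/2$. Since $\lambda/2>1/\chi_{\min}$, Lemma \ref{lem:burst} shows that almost surely there are only finitely many such phases. By (R1), infinitely many phases are calm. A calm phase that is not faulty is followed by a calm phase, so all late phases are calm. Hence foreign pulls and blind pulls are finite in number. By (R4) and (R5), $V^n_k(T+1)/\log T\to\ind\{k\in S^n_\circ\}/d_k$ almost surely.

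(b) Let $k$ attain $\chi_{\min}$ and let $o$ be its owner. By Lemma \ref{lem:UI}, we can choose $\epsilon$ so that $D(T^\epsilon)\le u/(2d_k)$ with probability at least $\frac12$. We work on this event and on the high probability events above. By (R5), $o$ pulls $k$ at least $u/(3d_k)$ times in $\Win$.

If at most $u/\log^2u$ of these pulls are blind, then $o$ promotes $k$ in $\Win$ by Proposition \ref{prop:owner}(i). Otherwise $o$ lacks $\star$ in at least $u/\log^4u$ phases within $\Win$, and recommends a suboptimal arm in each. In both cases $o$ promotes some suboptimal arm $a$ in $\Win$. If $o$ does not own $a$, put $n=o$. If it does, choose $n\ne o$ with $P(n,o)>0$ and apply Lemma \ref{lem:hear}. Either way, $a$ is foreign to $n$ and is active at $n$ at the first step $t'\in\Win$ of some phase.

If $V^n_a(t')\ge g(t')/(2d_a)$, then $n$ has already made $cu$ foreign pulls. If not, (R3) gives $x^n(t')\ge\mu_\star+2\eta$ for a constant $\eta>0$. By Lemma \ref{lem:level}, the level stays at least $\mu_\star+\eta$ for the next $\eta g(t')$ steps. By (R2) and (R5), only foreign arms have such a large index. So in both cases at least $cu$ foreign pulls occur by time $2T$.

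This happens with probability at least $\frac12-o(1)$, so foreign pulls contribute at least $c\log T$ to the total expected regret at time $2T$. By (R5) and Fatou's lemma, the pulls of arms by their owners contribute at least $(\mathcal L-o(1))\log T$.

(c) Fix $k\ne\star$. The owner of $k$ pulls it at least $(1-o(1))\log T/d_k$ times, by (R5). The owner of $\star$ makes only informed pulls, so by (R4) it pulls $k$ at most $(1+o(1))\log T/d_k$ times. By Proposition \ref{prop:compare} and strong connectivity, the counts of all agents agree up to $o(\log T)$ in probability. Hence $V^n_k(T+1)/\log T\to1/d_k$ in probability for every $n$.
\end{proof}

\section{Numerical values}

The thresholds are easy to evaluate from \eqref{eq:chernoff}, because
\[
r_k=\log\frac{1-\mu_k}{1-\mu_\star}\bigg/\log\frac{\mu_\star(1-\mu_k)}{\mu_k(1-\mu_\star)} .
\]
For $\mu_\star=0.9$ this gives the following values. They come from the formula and not from simulation.
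\[
\begin{array}{c|ccc}
\mu_k&0.8&0.5&0.2\\\hline
\chi_k&0.0101&0.112&0.347\\
2/\chi_k&198&17.8&5.76
\end{array}
\]
The first experiment in \cite{NGR} has $\mu_\star=0.9$ and the other means spread over $[0.2,0.8]$. For that instance, optimality is lost at $\lambda\approx198$. Under uniform gossip, the whole benefit of collaboration is lost for $\lambda<5.7$. The schedule $A_j=j^3$ used there has $\lambda=\infty$.

\section{Discussion}

We have shown that the phases of AOGB must grow, and that the required rate is $\log\log j$, with a constant set by the Chernoff information (Theorem \ref{thm:main}). A phase has to be long enough to hide an agent's own exploration from its neighbours. The obstruction belongs to the algorithm and not to the communication model, since agents who are offered frequent messages can restore optimality by merging phases and ignoring the messages in between.

Some cases remain open. We have not treated the critical value $\lambda=2/\chi_{\min}$. Below it, in the cases not covered by part (c), we prove strict suboptimality but do not identify the constant. These include the range $2/\chi_{\max}\le\lambda<2/\chi_{\min}$, and sparse networks with phases longer than one step. The positivity of the diagonal of $P$ in part (c) is used only in Lemma \ref{lem:blind}, and we do not know whether it is needed. Finally, Thompson sampling does not explore in long bursts \cite{Boone}, and it would be interesting to know whether a version of AOGB built on it is optimal with phases of constant length.

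\end{document}
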